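# Neuromorphic Best Response near Onset: A Sharp Evidence Threshold and Nash Convergence without Turn-Taking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the neuromorphic decision dynamics of Sinhmar, Srivastava and Leonard select a projected best response. Our results are global in the state and asymptotic in the parameters. The nonlinearity is an odd analytic sigmoid, the environment is fixed, and the distance $\mu$ from bifurcation and the evidence scale $\epsilon$ tend to zero. For a ring of actions with $q$ distinct phases, put $n=\operatorname{lcm}(2,q)$. We compute a constant $\Lambda$ such that almost every trajectory selects a best response if the projected evidence is nonzero and has norm at least $\Lambda'\max(\mu,0)^{(n-1)/2}$, where $\Lambda'>\Lambda$. For almost every ring coupling, $\Lambda$ is positive and cannot be lowered. For a general symmetric coupling at its critical gain, best response is realized for all evidence if and only if a cubic map preserves the best-response cones. Under either sufficient condition, agents need not take turns. In games without ties or improvement cycles, almost every trajectory of the concurrently running agents switches finitely often and ends at a pure Nash equilibrium. This includes the coverage game for almost every event density.

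## I. Introduction

A robot that picks a heading or a patrol sector has finitely many options, and evidence for one option also bears on its neighbors. In a team, this evidence changes whenever another robot changes its choice. A decision mechanism should respond correctly to weak evidence, and it should work while other agents are still deciding.

Sinhmar, Srivastava and Leonard [1] proposed a saturating recurrent network for this task. The network receives raw evidence, and the dominant eigenspace of its coupling matrix defines the utility. Their main result [1, Prop. 3] concerns a ring of actions near the bifurcation at which commitment appears. It asserts convergence to a projected best response from every nonzero state, so that agents updating one at a time reach a Nash equilibrium of a coverage game.

That argument is local and stops at cubic order, where the ring is treated as rotation invariant. A finite ring has preferred phases, and we show that the assertion fails unless the evidence is strong enough to overcome them. We find the required strength. We also treat noncirculant couplings, which [1] raises as a design problem, and agents that all run at once.

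We draw on three bodies of work.

- *Opinion and neural dynamics.* Nonlinear opinion dynamics [2] supply the model. Amorim et al. [3] study a continuous circle of options and infer its input response from the linearization. Our global analysis uses Hopfield's energy [4].
- *Pinning.* The breakup of ring attractors into isolated states is well known [5], as is the resonant term in dihedral bifurcations [6, Ch. XIII]. The competition between such a term and an applied field goes back to Stoner and Wohlfarth [7]. We compute the term for this network and derive from it a threshold for exact best response.
- *Learning in games.* Monderer and Sela [8] observed that switches in continuous fictitious play are better replies, and Berger [9] used this in two-player ordinal potential games. Swenson, Murray and Kar [10] used volume estimates to prove almost-everywhere convergence of best-response dynamics to pure equilibria in regular potential games. Those dynamics have the best-response map built in. Here the improvement property must be derived from a nonlinear network with hidden modes.

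Our **contributions** hold near onset, under Assumptions 1 and 2 below.

i) For ring couplings, we prove convergence to a best response from almost every state above an explicit evidence threshold. The exponent and the constant are sharp whenever the constant is nonzero, which is the generic case (Theorems 1 and 2).

ii) For general symmetric couplings, we give a necessary and sufficient condition for best response at the critical gain. No condition on the coupling is needed when $\mu<0$ and $\epsilon\ll|\mu|^{3/2}$ (Theorems 1 and 2).

iii) Under any of these sufficient conditions, concurrent play reaches a pure Nash equilibrium from almost every state, in every game without ties or improvement cycles (Theorem 3). No agent waits for another to settle.

Section II states the model. Section III analyzes one agent. Section IV treats concurrent play and the coverage game, and Section V concludes.

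## II. Problem Formulation

### A. Game and Action Selection

There are $N$ agents with actions $\{0,\dots,K-1\}$. Norms and gradients on $\mathbb R^K$ refer to $\langle x,y\rangle=\frac1K\sum_jx_jy_j$. The coupling $A$ is a symmetric matrix whose largest eigenvalue is positive and normalized to $1$. Let $E$ be the corresponding eigenspace and $\Psi$ the orthogonal projection onto $E$, and let $\Psi^\perp=I-\Psi$. Fix $\gamma>0$ with $A\preceq(1-\gamma)I$ on $E^\perp$.

Agent $i$ receives evidence $b_i=\epsilon\beta_i(a_{-i})\in\mathbb R^K$, where $a_{-i}$ lists the other agents' actions. Its utility vector is $U_i=\Psi\beta_i(a_{-i})$. A *best response* is an action maximizing $U_{ik}$ over $k$. A *Nash equilibrium* is a profile of mutual best responses. These are the projected notions of [1].

The *cell* of action $k$ is the closed convex cone
$$\mathcal C_k=\{v\in E: v_k\ge v_l\text{ for all }l\}.$$
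Thus $k$ is a best response exactly when $U_i\in\mathcal C_k$.

Among actions whose coordinates agree on all of $E$ we keep one representative. Let $\mathcal A_0$ be the set of representatives whose cells have interior in $E$. From now on, cells and played actions are indexed by $\mathcal A_0$. These cells are the maximal cones of the normal fan of a polytope. They cover $E$, and each facet of a cell has the form $\mathcal C_k\cap\mathcal C_l$. We call such a facet a *wall*.

A state $z$ *selects* $k$ if $\Psi z\in\mathcal C_k$. On the ring this is selection by phase sector, as in [1].

### B. Neuromorphic Decision Dynamics

After rescaling time and state, the model of [1] is
$$\dot z_i=-z_i+S\big((1+\mu)Az_i+b_i\big),\tag{1}$$
where $S$ acts entrywise and $\mu=0$ is the critical gain. For a single agent we drop the index and write $v=\Psi z$ and $w=\Psi^\perp z$.

**Assumption 1.** The function $S$ is odd, bounded and real analytic, with $S'>0$ and $|S(u)|<|u|$ for $u\neq0$. Moreover, $R(u):=S(u)-u=-su^3+O(u^5)$ with $s>0$.

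This asks more of $S$ than [1] does. It holds for $\tanh$, with $s=1/3$.

**Assumption 2.** The data $A$, $S$ and $\beta_i$ are fixed, and $(\mu,\epsilon)$ runs through a sequence tending to $(0,0)$ with $\epsilon>0$.

*Near onset* means for all but finitely many terms of this sequence. The symbols $O$, $o$ and $\asymp$ are uniform over solutions, although the time after which an estimate holds may depend on the solution. We write $\mu_\pm=\max(\pm\mu,0)$ and
$$T(v)=\Psi(v^{\circ3}),$$
where $\circ$ denotes entrywise operations.

*Ring couplings.* A ring coupling is a symmetric circulant $A$ whose Fourier eigenvalues $\lambda_m$ equal $1$ exactly for $m\equiv\pm k_\star\pmod K$, where $1\le k_\star<K/2$. This is the class studied in [1]. The unit vectors of $E$ are
$$(e_\theta)_j=\sqrt2\cos(2\pi k_\star j/K-\theta).$$
Put
$$q=K/\gcd(K,k_\star)\ge3,\qquad n=\operatorname{lcm}(2,q).$$
The cells are $q$ sectors, with walls at the odd multiples of $\pi/q$.

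If $q\ne4$, then $n\ge6$. An odd $m$ with $1<m<n-1$ is not congruent to $\pm1$ modulo $q$, so $\ell_m=\lambda_{mk_\star}/(1-\lambda_{mk_\star})$ is defined. Let $[x^m]$ extract a Taylor coefficient. Define $Y(x)=x+y_3x^3+y_5x^5+\dots+y_{n-3}x^{n-3}$ and $\chi$ by
$$y_m=\ell_m\,[x^m]R(Y(x)),\qquad \chi=[x^{n-1}]R(Y(x)).\tag{2}$$
This is a recursion because $R$ begins at degree three. The threshold constant is
$$\Lambda=\begin{cases}\sqrt2\,n\,|\chi|\,(3s)^{-(n-1)/2},&q\ne4,\\[2pt] \tfrac23(3s)^{-1/2},&q=4.\end{cases}\tag{3}$$

## III. Analysis of the Decision Dynamics

We first show that every trajectory enters the region where a local reduction is valid. We then carry the reduction to the first order at which the discreteness of the ring appears.

### A. Global Confinement and Low-Dimensional Reduction

For $z$ with entries in the range of $S$, define
$$\mathcal E(z)=\frac1K\sum_k\int_0^{z_k}S^{-1}(x)\,dx-\frac{1+\mu}2\langle z,Az\rangle-\langle b,z\rangle.\tag{4}$$
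An equilibrium is *linearly unstable* if its Jacobian has an eigenvalue with positive real part.

**Lemma 1 (Global confinement).** *Let $b(t)=\epsilon\beta(t)$, with $\beta$ piecewise constant and bounded by a fixed constant, and let $U=\Psi\beta$. For a solution of (1), put $\bar v=\limsup_{t\to\infty}\|v\|$ and $\bar w=\limsup_{t\to\infty}\|w\|$. Near onset,*
$$\bar v=o(1),\qquad \bar w=O(\epsilon+\bar v^3),\qquad \tfrac s4\bar v^3\le\mu\bar v+O(\epsilon),\tag{5}$$
*and for all large $t$,*
$$\dot v=\mu v-s(1+\mu)^3T(v)+\epsilon U+o(\epsilon)+O(\bar v^5).\tag{6}$$
*If $b$ is constant, every solution converges to an equilibrium. For almost every initial state, that equilibrium is not linearly unstable.*

*Proof.* Write $u=(1+\mu)Az+b$. Since $S$ is bounded, $z$ and hence $u$ eventually obey a bound independent of the solution. Then $S(u)$ stays away from saturation, so $z$ eventually remains in a fixed compact cube $\mathcal K$ on which (4) is defined. There $\nabla\mathcal E=S^{-1}(z)-u$, and the mean value theorem gives
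$$\dot z=-D\,\nabla\mathcal E,\tag{7}$$
where $D$ is diagonal with entries between two positive constants.

Let $\mathcal E_0$ be (4) with $\mu=0$ and $b=0$. Since $|S^{-1}(x)|>|x|$ for $x\ne0$ and $A\preceq I$, both $\mathcal E_0$ and $\langle\nabla\mathcal E_0,z\rangle$ are positive on $\mathcal K\setminus\{0\}$. By (7),
$$\dot{\mathcal E}_0=-\langle\nabla\mathcal E_0,D\nabla\mathcal E_0\rangle+O(|\mu|+\epsilon).$$
For each fixed $\delta>0$, near onset this is at most a negative constant on $\mathcal K\cap\{\mathcal E_0\ge\delta\}$. Hence $\bar v+\bar w=o(1)$.

Projecting (1) gives
$$\dot v=\mu v+\epsilon U+\Psi R(u),\qquad \dot w=((1+\mu)A-I)w+\Psi^\perp(b+R(u)).$$
The linear part of the second equation is at most $-\gamma/2$. Therefore $\bar w=O(\epsilon+(\bar v+\bar w)^3)$, and so $\bar w=O(\epsilon+\bar v^3)$. For large $t$ we then have $\|v\|\le\bar v+\epsilon$ and $u=(1+\mu)v+O(\epsilon+\bar v^3)$. Expanding $R$ gives (6).

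Jensen's inequality gives $\langle T(v),v\rangle\ge\|v\|^4$. Thus, for large $t$ and $v\ne0$,
$$\tfrac{d}{dt}\|v\|\le\mu\|v\|-\tfrac s2\|v\|^3+C(\epsilon+\bar v^5).$$
If the right side were negative at $\|v\|=\bar v$, then $\|v\|$ would eventually stay below a neighborhood of $\bar v$, which is impossible. Absorbing $C\bar v^5$ into the cubic term proves (5).

Now let $b$ be constant, and let $z^*$ be an accumulation point of a solution. Since $\mathcal E$ is analytic, the Łojasiewicz inequality gives $\|\nabla\mathcal E\|\ge c_0|\mathcal E-\mathcal E(z^*)|^\vartheta$ near $z^*$, for some $c_0>0$ and $\vartheta\in(0,1)$; see [11]. By (7), in that neighborhood,
$$-\tfrac d{dt}(\mathcal E-\mathcal E(z^*))^{1-\vartheta}\ge c_1\|\dot z\|$$
for some $c_1>0$. Once the trajectory is close enough to $z^*$, it has too little remaining length to leave the neighborhood. It therefore converges to $z^*$.

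Finally, for a $C^1$ diffeomorphism, the points converging to fixed points with an eigenvalue of modulus greater than one form a null set [12, Thm. 2]. Apply this to the time-one map of (1). ∎

**Lemma 2 (Reduced energy).** *Let $b=\epsilon\beta$ be constant. Near onset, $z\mapsto\Psi z$ identifies the equilibria with the critical points, in a fixed neighborhood of $0\in E$, of an analytic function*
$$P(v)=P_0(v)-\epsilon\langle U,v\rangle+P_1(v).$$
*Here $P_0$ is analytic in $(v,\mu)$ and independent of $b$. With $\varrho=\|v\|+\epsilon$,*
$$\nabla P_0=-\mu v+sT(v)+O(\|v\|^5),\qquad \nabla P_1=O(\epsilon\varrho^2),\qquad\nabla^2P_1=O(\epsilon\varrho).\tag{8}$$
*An equilibrium is linearly unstable exactly when $\nabla^2P$ has a negative eigenvalue. If $\nabla^2P\succ0$, it is exponentially stable, and its slowest linear decay rate is comparable to the least eigenvalue of $\nabla^2P$.*

*Proof.* By Lemma 1, all equilibria tend to zero. Put $Q(z)=S^{-1}(z)-z=sz^{\circ3}+O(\|z\|^5)$. The equation $\Psi^\perp\nabla\mathcal E=0$ reads
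$$(I-(1+\mu)A)w+\Psi^\perp Q(v+w)=\Psi^\perp b.$$
The implicit function theorem gives a unique small analytic solution $\hat w(v,b,\mu)=O(\|b\|+\|v\|^3)$. Set $P(v)=\mathcal E(v+\hat w)$, and let $P_0$ be this function at $b=0$. Then
$$\nabla P=-\mu v-\epsilon U+\Psi Q(v+\hat w).$$
The function $\nabla P_1$ is analytic, vanishes at $b=0$, and has order at least three in $(v,b)$. This proves (8).

Let $H=\nabla^2\mathcal E$ at an equilibrium. Each vector is uniquely $\zeta=\xi+(\partial_v\hat w)\xi+\eta$ with $\xi\in E$ and $\eta\in E^\perp$. Differentiating the equation for $\hat w$ shows that
$$\langle H\zeta,\zeta\rangle=\langle\nabla^2P\,\xi,\xi\rangle+\langle H\eta,\eta\rangle.$$
The last term is at least $\frac\gamma2\|\eta\|^2$. The Jacobian of (1) is $-DH$, with $D=\operatorname{diag}S'(u)=I+o(1)$, and it is similar to $-D^{1/2}HD^{1/2}$. The stability claims follow. ∎

### B. Polar Equations on the Ring

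**Lemma 3 (First anisotropic term).** *Let $A$ be a ring coupling with $q\ne4$. Put $g=3s/2$ and $c=-2^{1-n/2}\chi/n$. Then*
$$P_0(re_\theta)=h(r)+(c+O(\mu))\,r^n\cos n\theta+P_2(re_\theta),$$
*where $h(r)=-\frac\mu2r^2+\frac g4r^4+O(r^6)$ is an even polynomial and $P_2$ is analytic and vanishes to order $n+2$. In particular,*
$$\Lambda=n^2|c|\,g^{-(n-1)/2}.$$
*For fixed $S$, $K$ and $k_\star$, we have $\chi\ne0$ for almost every choice of the nondominant eigenvalues. Also, $\chi\neq0$ whenever $S=\tanh$ and all $\ell_m\ge0$.*

*Proof.* Let $\omega=e^{2\pi ik_\star/K}$ and $x=re^{-i\theta}/\sqrt2$, so that $v_j=x\omega^j+\bar x\omega^{-j}$. By uniqueness of $\hat w$, the function $P_0$ is invariant under shifts, reversal and $v\mapsto-v$. These generate $x\mapsto e^{2\pi i/n}x$ and $x\mapsto\bar x$. Below degree $n+2$, the only nonradial invariant is $x^n+\bar x^n$. The form of $h$ follows from (8) and $\langle T(v),v\rangle=\frac32r^4$.

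To find the coefficient of $x^n$ at $\mu=0$, complexify, treat $\bar x$ as an independent variable, and set it to zero. By symmetry, $z=v+\hat w(v,0,0)$ has entries $z_j=Z(x\omega^j)$ for an odd series $Z(x)=\sum Z_mx^m$. Since $\Psi z=v$, we have $Z_1=1$ and $Z_{n-1}=0$.

Put $\tilde Y=S^{-1}\circ Z$, so that $Z=\tilde Y+R(\tilde Y)$. For odd $m$ with $3\le m\le n-3$, the equation $\Psi^\perp\nabla\mathcal E=0$ says $\tilde Y_m=\lambda_{mk_\star}Z_m$. This is recursion (2), so $\tilde Y_m=y_m$. The condition $Z_{n-1}=0$ then gives $\tilde Y_{n-1}=-\chi$. Hence
$$\partial_xP_0=\frac1K\sum_j\big(S^{-1}(z)-Az\big)_j\,\omega^j=-\chi x^{n-1}+O(x^{n+1}).$$
The anisotropic term is therefore $-\frac\chi n(x^n+\bar x^n)=cr^n\cos n\theta$.

The number $\chi$ is a polynomial in the $\ell_m$. Set all of them equal to $\ell$. By induction on $j$, the coefficient $[x^{2j+1}]R(Y)$ has degree $j-1$ in $\ell$ for $3\le2j+1\le n-1$. Its leading coefficient is a positive multiple of $(-s)^j$, since only the cubic term of $R$ contributes to it. Thus $\chi$ is a nonzero polynomial, and its zero set is null.

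For $S=\tanh$, the polynomial $Y(ix)/i$ satisfies (2) with $\tan$ in place of $S$. All odd Taylor coefficients of $\tan$ are positive. So $\ell_m\ge0$ for all $m$ implies $|\chi|\ge[x^{n-1}]\tan x>0$. ∎

Write $\epsilon U=Be_\phi$ with $B=\epsilon\|U\|$. As $r,\mu,\epsilon\to0$, Lemmas 2 and 3 give
$$\partial_rP=-\mu r+gr^3-B\cos(\theta-\phi)+O(r^5)+o(\epsilon),\tag{9}$$
$$r^{-1}\partial_\theta P=-nc\,r^{n-1}\sin n\theta+B\sin(\theta-\phi)+o(r^{n-1}+\epsilon).\tag{10}$$
By (8) and analyticity, the remainders keep their orders after one application of $\partial_\theta$ or $r\partial_r$.

### C. Cell-Preserving Couplings

Call a symmetric coupling *cell-preserving* if $T(\mathcal C_k)\subseteq\mathcal C_k$ for every $k\in\mathcal A_0$. This property depends only on $E$.

**Lemma 4 (Mirror criterion).** *Suppose that for each wall $\mathcal C_k\cap\mathcal C_l$, some permutation $\sigma$ of the actions exchanges $k$ and $l$, preserves $E$, and fixes every $v\in E$ with $v_k=v_l$. Then $A$ is cell-preserving. Every ring coupling has such permutations, and they can be chosen to commute with $A$.*

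*Proof.* Let $f\in E$ represent the functional $v\mapsto v_k-v_l$. If $v\in E$ is orthogonal to $f$, then $\sigma$ fixes $v$ and hence $T(v)$, so $\langle f,T(v)\rangle=0$. The function
$$t\mapsto\langle f,T(v+tf)\rangle=\langle f,(v+tf)^{\circ3}\rangle$$
is nondecreasing. Thus $T$ preserves the half-space $v_k\ge v_l$. Each cell is the intersection of the half-spaces given by its walls, so $T$ preserves it.

On the ring, take $\sigma(j)=k+l-j \bmod K$. It commutes with $A$ and acts on the plane $E$ as a reflection. Its axis lies in, and hence equals, the line $v_k=v_l$. ∎

The criterion holds for $E=\mathbb R^K$ and $E=\mathbf 1^\perp$, where projected and ordinary best responses coincide. It also holds for the action set $\{\pm1\}^m$ with $E$ the linear functions, by flipping one coordinate.

The space $E=\{(x,2y,y)\}$ is not cell-preserving. Its middle action is best for $(2,2,1)$ but not for $T(2,2,1)=(8,\frac{34}5,\frac{17}5)$.

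### D. Realization of Best Response

We consider three regimes.

- **(R1)** $A$ is a ring coupling, $U\ne0$, and $\epsilon\|U\|\ge\Lambda'\mu_+^{(n-1)/2}$ for a fixed $\Lambda'>\Lambda$.
- **(R2)** $A$ is cell-preserving and $\mu_+^{3/2}=o(\epsilon)$.
- **(R3)** $A$ is any symmetric coupling, $\mu<0$, and $\epsilon=o(|\mu|^{3/2})$.

By (5), $\bar v^3=O(\epsilon+\mu_+^{3/2})$ always, and $\bar v=O(\epsilon/|\mu|)$ when $\mu<0$. Hence
$$\bar v^3=O(\epsilon)\ \text{ in (R2)},\qquad \bar v^3=o(\epsilon)\ \text{ in (R3)}.\tag{11}$$

**Theorem 1 (Global convergence to best response).** *Let Assumptions 1 and 2 hold, and let the evidence be constant. Near onset, the following hold.*

*i) In (R1), almost every solution of (1) converges to an equilibrium that selects only best responses. If $q\ne4$, this equilibrium $z^*$ is exponentially stable, with slowest linear decay rate $\asymp\epsilon/\|\Psi z^*\|$.*

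*ii) In (R2) and (R3), every solution converges to an equilibrium that selects only best responses.*

Ties in $U$ are allowed, and the fixed vector $\Psi^\perp\beta$ is arbitrary. By (5), the rate in i) is at least a constant times $\epsilon/(\mu_+^{1/2}+\epsilon^{1/3})$.

*Proof.* By Lemma 1, it suffices to examine equilibria, and in (R1) only those that are not linearly unstable. Take such equilibria along any subsequence of the parameters. It is enough to prove the conclusions along a further subsequence. We may therefore assume that $v\in\mathcal C_k$ for a fixed $k$, and we must show that $U\in\mathcal C_k$. Lemma 1 applies with $\bar v=\|v\|$.

*Regimes (R2) and (R3).* In (R3), equations (6) and (11) give $\epsilon U=|\mu|v+o(\epsilon)$. In (R2) we have $\mu_+v=o(\epsilon)$, so
$$\epsilon U=\mu_-v+s(1+\mu)^3T(v)+o(\epsilon).$$
In both cases the main terms lie in the closed convex cone $\mathcal C_k$. Dividing by $\epsilon$ gives $U\in\mathcal C_k$.

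*Regime (R1) with $q=4$.* We may assume $\mu_+\epsilon^{-2/3}\to\nu<\infty$. If $\nu=0$, then (R2) applies by Lemma 4. Otherwise we may assume $\epsilon^{-1/3}v\to x\in\mathcal C_k$.

Vectors in $E$ repeat the pattern $(x_0,x_1,-x_0,-x_1)$, so $T(x)=x^{\circ3}$. Thus (6) gives $f(x_j)=U_j$ for all $j$, where $f(t)=st^3-\nu t$. The local maximum value of $f$ is $\Lambda\nu^{3/2}$. A best response $m$ has $U_m\ge\|U\|>\Lambda\nu^{3/2}$, so $x_m$ lies on the right-hand increasing branch of $f$. Since $x_k\ge x_m$, we obtain $U_k\ge U_m$.

*Regime (R1) with $q\ne4$: amplitude.* By (8), $\nabla P(0)\ne0$, so $v=re_\theta$ with $r>0$. Choose $\delta>0$ with $(1+\delta)^{(n-1)/2}\Lambda<\Lambda'$. If $gr^2\le(1+\delta)\mu$, then $r^{n-1}=O(B)$ and
$$n^2|c|\,r^{n-1}/B\le(1+\delta)^{(n-1)/2}\Lambda/\Lambda'<1.$$
Otherwise $gr^3-\mu r\ge\frac\delta{1+\delta}gr^3$. Then (9) gives $r^3=O(B)$, and hence $r^{n-1}=o(B)$. In either case $r^{n-1}=O(B)$, and we may assume
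$$n^2c\,r^{n-1}/B\to p\in(-1,1),\qquad\theta\to\theta_*.$$

*Phase.* By Lemma 2, $\partial_\theta P=0$ and $\partial_\theta^2P\ge0$. Dividing (10) and its $\theta$-derivative by $B$ gives
$$\sin(\theta_*-\phi)=\tfrac pn\sin n\theta_*,\qquad\cos(\theta_*-\phi)\ge p\cos n\theta_*.$$
Since $|p|<1$, every angle $\theta$ satisfies
$$1-\tfrac{p^2}{n^2}\sin^2n\theta>p^2\cos^2n\theta.\tag{12}$$
It follows that
$$\cos(\theta_*-\phi)>|p\cos n\theta_*|.\tag{13}$$
Hence $\phi\equiv\Theta(\theta_*)\pmod{2\pi}$, where
$$\Theta(\theta)=\theta-\arcsin\big(\tfrac pn\sin n\theta\big).$$
By (12), $\Theta'>0$. The map $\Theta$ fixes all multiples of $\pi/n$, and these include all walls. It therefore maps each closed sector onto itself. Since $e_{\theta_*}\in\mathcal C_k$, we obtain $U\in\mathcal C_k$.

*Rate.* Let $M$ be the Hessian of $P$ in the frame $(e_\theta,e_{\theta+\pi/2})$. Differentiate (9) and (10), and use $\partial_rP=0$ to eliminate $\mu$:
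$$\begin{aligned}M_{11}&=(2g+o(1))r^2+\tfrac Br\big(\cos(\theta_*-\phi)+o(1)\big),\\ M_{22}&=\tfrac Br\big(\cos(\theta_*-\phi)-p\cos n\theta_*+o(1)\big),\\ M_{12}&=O(r^{n-2})+o(B/r).\end{aligned}$$
By (13), $M_{11}\asymp r^2+B/r$ and $M_{22}\asymp B/r$, and both are positive. Also $r^{2n-4}=O(Br^{n-3})=o(Br)$, so $M_{12}^2=o(M_{11}M_{22})$. Thus $M\succ0$, with least eigenvalue $\asymp B/r$. Lemma 2 completes the proof. ∎

### E. Pinning and Failure of Best Response

**Theorem 2 (Sharpness).** *Let Assumptions 1 and 2 hold, and let the evidence be constant.*

*i) Let $A$ be a ring coupling, $\mu>0$, and $\epsilon\mu^{-(n-1)/2}\to L<\Lambda$. For all $U$ in an open arc of unit vectors of $E$, and every $\beta$ with $\Psi\beta=U$, near onset there is an exponentially stable equilibrium that selects no best response.*

*ii) If in addition $q\ne4$, $\chi>0$ and $L=0$, then for every $\beta$ and every cell, near onset there is an exponentially stable equilibrium with $v$ in the interior of that cell.*

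*iii) Let $A$ be a symmetric coupling that is not cell-preserving, and let $\mu\epsilon^{-2/3}\to\nu\in\mathbb R$. Then the conclusion of i) holds for all $U$ in a nonempty open subset of $E$.*

*Proof.* We use Lemma 2 and the persistence of nondegenerate zeros under $C^1$ convergence.

i) First let $q\ne4$, and put $r=\xi\sqrt{\mu/g}$. By (9) and (10), near $\xi=1$ the pair $(\mu^{-3/2}\partial_rP,\ \mu^{-(n-1)/2}r^{-1}\partial_\theta P)$ converges in $C^1$ to
$$\Big(g^{-1/2}(\xi^3-\xi),\ \ -nc\,g^{-(n-1)/2}\xi^{n-1}\sin n\theta+L\sin(\theta-\phi)\Big).\tag{14}$$
Let $\theta_0$ minimize $c\cos n\theta$, and take $\phi=\theta_0+\pi$. Then $(1,\theta_0)$ is a zero of (14). Its Jacobian is triangular, with positive diagonal entries $2g^{-1/2}$ and $\Lambda-L$. The zero persists near onset, also for all nearby $\phi$.

At a zero, the Jacobian of the pair is the Hessian of $P$ in $(\xi,\theta)$ with its rows multiplied by positive factors. The Hessian therefore has positive leading minors, and the equilibrium is exponentially stable. Its phase is nearly opposite to $\phi$. Every phase in a best-response cell is within $2\pi/q\le2\pi/3$ of $\phi$, so no best response is selected.

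For $q=4$, the map $\mu^{-3/2}\nabla P(\sqrt\mu\,x)$ converges locally in $C^1$ to $sx^{\circ3}-x-LU$. Take $U$ near the unit vector with pattern $(1,1,-1,-1)$. For $j=0,1$ we have $0\le LU_j<\Lambda$, so $st^3-t=LU_j$ has a negative root at which the cubic has positive derivative. These roots give an exponentially stable equilibrium that selects only actions of negative utility.

ii) Here $B=o(\mu^{(n-1)/2})$ for every fixed $\beta$, so (14) holds with $L=0$. Since $c<0$, every sector center minimizes $c\cos n\theta$. The argument in i) applies at each center.

iii) By (8), $\epsilon^{-1}\nabla P(\epsilon^{1/3}x)$ converges locally in $C^1$ to $G(x)-U$, where $G(x)=sT(x)-\nu x$. For some $k$, the set of $x\in\operatorname{int}\mathcal C_k$ with $T(x)\notin\mathcal C_k$ is open and nonempty. Choose $x$ in this set with $x_j\ne0$ for every coordinate that does not vanish identically on $E$. Then
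$$\langle T'(x)\xi,\xi\rangle=3\langle x^{\circ2}\circ\xi,\xi\rangle>0\qquad(0\ne\xi\in E).$$
After replacing $x$ by a large positive multiple, we have $G'(x)\succ0$ and $G(x)\notin\mathcal C_k$. By the inverse function theorem, every $U$ near $G(x)$ lies outside $\mathcal C_k$ and has a preimage in $\operatorname{int}\mathcal C_k$ at which $G'\succ0$. This preimage persists as an exponentially stable equilibrium selecting only $k$. ∎

Part i) permits $\beta\in E$, so the failure occurs even without noncritical evidence. Proposition 3 of [1] thus needs a lower bound on the evidence, and (R1) is the sharp one when $\Lambda>0$. At $\mu=0$, Theorems 1 ii) and 2 iii) show that best response is realized for all evidence if and only if $A$ is cell-preserving. Assigning the desired dominant eigenspace does not by itself guarantee best response.

## IV. Concurrent Play and the Coverage Game

Now all agents run (1) at once, with $b_i=\epsilon\beta_i(a_{-i}(t))$ and with $a_j(t)$ selected by $z_j(t)$. A solution is an absolutely continuous curve satisfying these equations for almost every $t$. An agent's evidence can jump before its state has settled, so we study the instants at which it crosses a wall.

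**Lemma 5 (Improvement at a wall).** *In the setting of Lemma 1, suppose that $A$ is a ring coupling, or that (R2) or (R3) holds. Near onset, at all sufficiently late times at which $v$ lies on a wall $\mathcal C_k\cap\mathcal C_l$ and the evidence does not jump,*
$$\tfrac d{dt}(v_l-v_k)=\epsilon\,\big(U_l-U_k+o(1)\big).\tag{15}$$

*Proof.* On the wall, the term $\mu v$ in (6) contributes nothing to (15). In (R3), the cubic term is $o(\epsilon)$ by (11). In (R2), $T(v)\in\mathcal C_k\cap\mathcal C_l$, so the cubic term also contributes nothing. In both cases $\bar v^5=o(\epsilon)$.

On the ring, $\epsilon$ may be much smaller than $\bar v^5$, and we use the exact reflection symmetry. Take $\sigma$ from Lemma 4 and put $\zeta=z-\sigma z$. Then
$$\dot\zeta=-\zeta+S(u)-S(\sigma u),\qquad u-\sigma u=(1+\mu)A\zeta+b-\sigma b.$$
For large $t$, Lemma 1 gives $u=o(1)$. The mean value theorem yields
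$$\dot\zeta=(A-I)\zeta+b-\sigma b+d,\qquad\|d\|\le\delta(\|\zeta\|+\epsilon),\quad\delta=o(1).$$
Put $\xi=\Psi\zeta$, $\eta=\Psi^\perp\zeta$ and $m=\|\eta\|-\|\xi\|$. At almost every large time with $m\ge0$,
$$\dot m\le-(\gamma-4\delta)\|\eta\|+O(\epsilon)\le-\tfrac\gamma2m+O(\epsilon).$$
Hence $\|\eta\|\le\|\xi\|+O(\epsilon)$ for large $t$.

On the wall, $\xi=v-\sigma v=0$. Thus $\|\zeta\|=O(\epsilon)$ and $d=o(\epsilon)$ there, which gives $\dot\xi=\epsilon(U-\sigma U)+o(\epsilon)$. The $l$-th entry of this equation is (15). ∎

The next lemma excludes simultaneous switches and chattering. It combines the idea that volume cannot concentrate, used in [10], with an occupation-time argument of the kind in [13].

**Lemma 6 (Generic solutions).** *Fix $\mu$ and $\epsilon$. For almost every initial state in $\mathbb R^{NK}$, the concurrent system has a unique solution for all $t\ge0$. It crosses walls transversally, one agent at a time, and finitely often on bounded intervals. For any fixed null set, almost every solution is outside that set at almost every time.*

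*Proof.* Call a state *regular* in either of two cases:

- every $v_i$ is interior to a cell;
- exactly one $v_i$ is not, it lies in the relative interior of a wall $\mathcal C_k\cap\mathcal C_l$, and $\frac d{dt}(v_{il}-v_{ik})\ne0$.

This derivative is the same on both sides of the wall, because $\beta_i$ does not depend on $a_i$. Hence exactly one local solution passes through each regular state, forward and backward in time. Regular states form an open set of full measure.

Let $t_*(z)$ be the lifetime in this set of the solution from $z$, and let $\Phi_t$ be the flow. The map $\Phi_t$ is injective on $\{t_*>t\}$. It is smooth wherever neither endpoint lies on a wall. A crossing with normal $f$ and one-sided vector fields $X^\pm$ multiplies its derivative by
$$I+\frac{(X^+-X^-)f^\top}{f^\top X^-}.$$
This matrix has determinant $f^\top X^+/f^\top X^-=1$.

Fix a ball $\mathcal B$ and a time $t_1$. Solutions from $\mathcal B$ stay bounded, so Liouville's formula bounds the Jacobian determinant of $\Phi_t$ below by a positive constant for $t\le t_1$. Before $t_*$, walls are met only at isolated times. Fubini's theorem and a change of variables give, for every Borel set $Z$,
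$$\int_{\mathcal B}\big|\{t<\min(t_*(z),t_1):\Phi_t(z)\in Z\}\big|\,dz\le C\operatorname{vol}(Z).\tag{16}$$

Suppose that $z\in\mathcal B$ is regular and $t_*(z)\le t_1$. The speed is bounded, so the solution tends to a nonregular state as $t\uparrow t_*$. There are two cases.

First, two agents may lie on walls, or one may lie on the relative boundary of a wall. The limit then belongs to one of finitely many subspaces of codimension at least two. During $[t_*-\delta,t_*)$, the solution is within $O(\delta)$ of that subspace.

Second, a single agent $i$ may reach the relative interior of a wall with zero normal velocity. No other agent switches just before $t_*$, so $z_i$ solves a smooth equation there. Hence $|v_{il}-v_{ik}|=O(\delta^2)$ during $[t_*-\delta,t_*)$, for all small $\delta$.

In both cases, for all small $\delta$, the solution spends time $\delta$ in a bounded set $Z_\delta$ that is independent of $z$ and has volume $O(\delta^2)$. Fatou's lemma and (16) give
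$$\operatorname{vol}\{z\in\mathcal B:t_*(z)\le t_1\}\le\liminf_{\delta\to0}C\delta^{-1}\operatorname{vol}(Z_\delta)=0.$$
So $t_*=\infty$ almost everywhere. The crossing times then form a closed discrete set. The last assertion follows from (16). ∎

**Theorem 3 (Concurrent convergence to Nash equilibrium).** *Let Assumptions 1 and 2 hold, and suppose that:*

*i) $U_{ik}(a_{-i})\ne U_{il}(a_{-i})$ for all $i$ and $a_{-i}$ whenever $\mathcal C_k$ and $\mathcal C_l$ share a wall;*

*ii) the game has no cycle of strict unilateral improvements;*

*iii) (R2) or (R3) holds, or (R1) holds for every utility vector $U_i(a_{-i})$.*

*Near onset, for almost every initial state in $\mathbb R^{NK}$, the agents switch actions finitely often, the state converges, and the final profile is a Nash equilibrium. In (R1) with $q\ne4$, the convergence after the last switch is exponential.*

*Proof.* Take a solution as in Lemma 6. Each agent's evidence is piecewise constant and takes finitely many values, so Lemma 5 applies. When agent $i$ switches from $k$ to $l$, no other agent switches and $\frac d{dt}(v_{il}-v_{ik})>0$.

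By i), the finitely many utility differences across walls are bounded away from zero. Hence (15) shows that every sufficiently late switch is a strict unilateral improvement. By ii), no profile is then revisited. Together with Lemma 6, this shows that the total number of switches is finite. Let $a^*$ be the final profile.

Let $Z$ consist of the states for which, for some $i$ and $a_{-i}$, the component $z_i$ is an exceptional initial state of Theorem 1 with evidence $\epsilon\beta_i(a_{-i})$. This is a finite union of null sets. By Lemma 6, almost every solution is outside $Z$ at some time after its last switch.

From that time on, agent $i$ has constant evidence $\epsilon\beta_i(a_{-i}^*)$. By Theorem 1, it converges to an equilibrium that selects only best responses, exponentially in (R1) with $q\neq4$. Cells are closed, so this equilibrium selects $a_i^*$. Thus $a^*$ is a Nash equilibrium. ∎

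Condition ii) holds in every exact, weighted or ordinal potential game [14]. The coverage game of [1], with a fixed event density $V$ and congestion weight $\rho>0$, has
$$\beta_{ik}=V_k-\rho\sum_{j\ne i}\mathbf 1[a_j=k].$$

**Corollary 1 (Coverage game).** *For every symmetric coupling, every $N$ and $\rho$, and almost every density $V$, the coverage game satisfies conditions i) and ii) of Theorem 3.*

*Proof.* As in [1, Lemma 3], the symmetry of $\Psi$ makes
$$W(a)=\sum_i(\Psi V)_{a_i}-\rho\sum_{i<j}\Psi_{a_i,a_j}$$
an exact potential. For distinct $k,l\in\mathcal A_0$, a tie forces $(\Psi V)_k-(\Psi V)_l$ to take one of finitely many values. The coefficients of $V_k$ and $V_l$ in this functional differ by $\Psi_{kk}-2\Psi_{kl}+\Psi_{ll}>0$. The functional is therefore nonconstant on the simplex, and ties occur only on a null set. ∎

### A. Worked Example

Take $K=18$, $N=10$, $k_\star=1$ and $S=\tanh$, as in the experiment of [1], but with the cosine kernel $A=\Psi$ and a constant gain. Then $n=18$ and every $\ell_m$ is zero, so
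$$\chi=[x^{17}]\tanh x=\frac{6404582}{10854718875},\qquad\Lambda=18\sqrt2\,\chi\approx0.0150.$$
For almost every $V$, concurrent play near onset reaches a Nash equilibrium from almost every state, provided that
$$\epsilon\min_{i,a_{-i}}\|U_i(a_{-i})\|\ge0.016\,\mu_+^{17/2}.$$
If instead $\mu>0$ and $\epsilon=o(\mu^{17/2})$, Theorem 2 ii) applies to each agent. Near onset, each of the $18^{10}$ profiles is then selected by an exponentially stable equilibrium of the concurrent system.

## V. Conclusion

Near onset, a generic ring network realizes best response above an evidence threshold of order $\mu^{(n-1)/2}$, with the constant given by (2) and (3), and it can fail below that threshold. For a general symmetric coupling at the critical gain, realization is equivalent to cell preservation by $v\mapsto\Psi(v^{\circ3})$. In the regimes where we prove realization, late switches in games without ties are better replies. Concurrent agents therefore reach a pure Nash equilibrium from almost every state when such a game has no improvement cycle.

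We have not quantified how close to onset the parameters must be, or found the exact threshold when $\chi=0$. The state-dependent gain and moving environment simulated in [1] also lie outside these results.
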